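# Approximation by Classes of Finite Pseudo-Dimension in Weak and Strong Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maiorov and Ratsaby showed that classes of pseudo-dimension $n$ approximate the Sobolev class $W_p^{r,d}$ in $L_q$ with an error of exact order $n^{-r/d}$, the order of the Alexandrov width. We ask how this depends on the norm. For every seminorm dominated by an $L_q$ norm, $q<\infty$, we prove that either the order is still $n^{-r/d}$, or pseudo-dimension one already gives an arbitrarily small error. A weak type inequality decides between the two. In a Besov space of smoothness $s$, the Alexandrov order $n^{-(r-s)/d}$ is retained precisely when the space embeds in $L_1$. In the remaining Besov spaces we find the exact trade-off between weak and uniform accuracy: if a uniform error $\Lambda n^{-r/d}$ is allowed, the best error has order $(n\log\Lambda)^{-(r-s)/d}$. In these spaces even uniformly bounded classes of pseudo-dimension $n$ are better in order than all continuous methods with $n$ parameters.

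*AMS classification:* 41A46, 41A25, 46E35.
*Key words and phrases:* Nonlinear widths, Pseudo-dimension, Besov spaces, Weak type inequalities.

## 1. Introduction

The pseudo-dimension extends the Vapnik–Chervonenkis dimension to real-valued functions and controls uniform laws of large numbers; see Haussler [7]. Maiorov and Ratsaby [10] used it to measure the size of a nonlinear approximating family.

**Definition 1** (Pseudo-Dimension)**.** For a class $\mathcal H$ of real functions on a set $X$, $\operatorname{pdim}(\mathcal H)$ is the supremum of the integers $m$ for which there are $x_1,\dots,x_m\in X$ and $y_1,\dots,y_m\in\mathbf R$ such that every subset of $\{1,\dots,m\}$ has the form $\{i:h(x_i)>y_i\}$ with $h\in\mathcal H$.

**Example.** Call $h_1,\dots,h_J$ a *chain* if $j\mapsto h_j(x)$ is monotone for each $x$, in a direction that may depend on $x$. Each pair $(x,y)$ cuts the list of indices in at most one place, so two pairs produce at most three patterns. Thus a chain has pseudo-dimension at most one. If $f_1,\dots,f_J$ are any functions bounded by $\beta$, and $|u|\equiv1$, then

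$$h_j=f_j+2\beta j\,u,\qquad 1\le j\le J, \tag{1}$$

is a chain. Taking $u\equiv 1$ shows that the pseudo-dimension of a class gives no control over that of its derivatives. Taking $u$ rapidly oscillating shows that any finite family of bounded functions is a weak limit of chains. ■

We use two standard properties.

**Property 1.** *A class that has at most $2^n$ members, or lies in an $n$-dimensional vector space, has pseudo-dimension at most $n$. The pseudo-dimension does not increase when each $h$ is replaced by $x\mapsto\Phi(x,h(\pi(x)))$, where $\pi$ is a fixed map and each $\Phi(x,\cdot)$ is monotone. If $X$ is partitioned, $\operatorname{pdim}(\mathcal H)$ is at most the sum of the pseudo-dimensions of the restrictions of $\mathcal H$ to the parts.*

**Property 2.** *A union of at most $2^n$ classes of pseudo-dimension at most $n$, $n\ge1$, has pseudo-dimension at most $5n$.*

The assertion about vector spaces is in [7], and the rest of Property 1 follows from the definition. It covers truncation, addition of a fixed function, and multiplication by a fixed function. Property 2 follows from Sauer's lemma, since $2^m\le 2^n(em/n)^n$ fails for $m\ge5n$.

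To avoid boundary conventions we take $X=\mathbf R^d/\mathbf Z^d$, with Lebesgue measure $|\cdot|$. Approximating functions are integrable and defined at every point. For a subset $F$ of a seminormed space $Y$, the width studied in [10] is

$$\rho_n(F,Y)=\inf_{\operatorname{pdim}(\mathcal H)\le n}\ \sup_{f\in F}\ \inf_{h\in\mathcal H}\|f-h\|_Y .$$

For an integer $r\ge1$ and $1\le p\le\infty$, let

$$W_p^{r,d}=\{f:\|D^\nu f\|_p\le1,\ |\nu|\le r\}.$$

The result of [10], stated there on the cube, is that $\rho_n(W_p^{r,d},L_q)\asymp n^{-r/d}$ when $r/d>(1/p-1/q)_+$. This is also the order of the Alexandrov width $a_n$, the least error of a method that selects $n$ real parameters continuously [3].

The later work on $\rho_n$ known to us keeps the $L_q$ metric. Dinh Dũng [4] treated classes of mixed smoothness, and Malykhin [11] compared $\rho_n$ in the uniform norm with the size of inscribed cubes. For neural networks, lower bounds in Sobolev norms were obtained in [6] and [17] by estimating the dimension of classes of difference quotients or derivatives. The Example shows that this route is not available for a general class of pseudo-dimension $n$.

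For $a_n$, the dependence on the norm is known. Let $B^s_{q,\theta}$, with $s\in\mathbf R$ and $1\le q,\theta\le\infty$, be the Besov space with norm

$$\|f\|_{B^s_{q,\theta}}=\big\|\big(2^{js}\|\Delta_jf\|_q\big)_{j\ge0}\big\|_{l_\theta},$$

where the $\Delta_j$ are smooth dyadic frequency projections. Under the condition

$$r-s>d\,(1/p-1/q)_+ \tag{2}$$

one has $a_n(W_p^{r,d},B^s_{q,\theta})\asymp n^{-(r-s)/d}$, whatever the sign of $s$ and the value of $\theta$; see Dahlke, Novak, and Sickel [2]. Our question is for which norms the theorem of [10], and its agreement with $a_n$, remain true.

Call $B^s_{q,\theta}$ *regular* if $s>0$, or if $s=0$ and $\theta\le\min(q,2)$. Otherwise call it *singular*. By Sickel and Triebel [13], the regular spaces are exactly those that embed in $L_1$.

The functions (1) are far from the $f_j$ in the uniform norm. We therefore also consider a width that limits this distance.

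**Definition 2** (Constrained Width)**.** For $1\le t\le\infty$ and $\delta>0$, put

$$\rho_n(F,Y;L_t,\delta)=\inf_{\operatorname{pdim}(\mathcal H)\le n}\ \sup_{f\in F}\ \inf\{\|f-h\|_Y: h\in\mathcal H,\ \|f-h\|_t\le\delta\}.$$

By [10], for $F=W_p^{r,d}$ the constraint can be met only if $\delta\ge cn^{-r/d}$.

## 2. Main Results

The first theorem concerns an arbitrary weakening of the $L_q$ norm. No invariance or lattice property is assumed.

**Theorem 1** (Alternative)**.** *Let $1\le q<\infty$, and let $Y$ be the space $L_q$ equipped with a seminorm satisfying $\|f\|_Y\le c\|f\|_q$.*

(a) *Suppose that there are a set $A$ of positive measure and a constant $C$ such that*

$$\lambda\,|\{x\in A:|f(x)|>\lambda\}|\le C\|f\|_Y\qquad(f\in L_q,\ \lambda>0). \tag{3}$$

*Then $\rho_n(W_p^{r,d},Y)\asymp n^{-r/d}$ whenever $r/d>(1/p-1/q)_+$.*

(b) *If there are no such $A$ and $C$, then $\rho_1(F,Y)=0$ for every relatively compact $F\subset L_q$. The approximating classes can be taken to consist of trigonometric polynomials.*

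Thus no order strictly between $n^{-r/d}$ and zero occurs, although the Alexandrov widths in such norms take every order $n^{-\alpha}$ with $\alpha\ge r/d$.

The weak type inequality cannot be replaced by domination of an $L_1(A)$ norm. For $d=1$ and $q=2$, let $\|f\|_Y=\|\tilde f\|_1+|\int f|$, where $\tilde f$ is the conjugate function. Kolmogorov's theorem gives (3). If this norm dominated an $L_1(A)$ norm with $|A|>0$, averaging over translations would make conjugation bounded on $L_1$.

**Theorem 2** (Regular Spaces)**.** *If $Y=B^s_{q,\theta}$ is regular and (2) holds, then*

$$\rho_n(W_p^{r,d},Y)\asymp n^{-(r-s)/d}.$$

In particular, the pseudo-dimension of a class alone gives the sharp lower bound for the approximation of derivatives.

**Theorem 3** (Singular Spaces)**.** *Let $Y=B^s_{q,\theta}$ be singular.*

(a) *If (2) holds, then $\rho_1(W_p^{r,d},Y)=0$.*

(b) *Let $r>d/p$. There is $\Lambda_0\ge2$ such that for all $n\ge1$, $\Lambda\ge\Lambda_0$, and $1<t\le\infty$,*

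$$\rho_n\big(W_p^{r,d},Y;L_t,\Lambda n^{-r/d}\big)\asymp(n\log\Lambda)^{-(r-s)/d},$$

*with constants independent of $n$ and $\Lambda$. For $t=1$ this width is zero.*

Taking $t=\infty$ and $\Lambda=n^{r/d}$ gives uniformly bounded classes with error $(n\log n)^{-(r-s)/d}=o(a_n)$. Taking $\Lambda=n^{\varepsilon}$ gives the same order together with a uniform error $n^{-r/d+\varepsilon}$. The Sobolev space of order $s$ lies between $B^s_{q,1}$ and $B^s_{q,\infty}$, so Theorems 2 and 3 also hold for Sobolev norms of positive and negative order, respectively.

## 3. Proofs

The letters $c,c_0,c_1,\dots$, and the constants in $\lesssim$ and $\asymp$, depend only on the spaces and indices involved. Logarithms are to base 2. We quote three results.

**Lemma 1** (Haussler [8]; see [10, Lemma 1])**.** *Let $\operatorname{pdim}(\mathcal H)\le n$, $n\ge1$, and $|h|\le\beta$ for $h\in\mathcal H$. For $0<\varepsilon\le2\beta$, a subset of $\mathcal H$ that is $\varepsilon$-separated in $L_1$ has at most $e(n+1)(4e\beta/\varepsilon)^n\le(60\beta/\varepsilon)^n$ members.*

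**Lemma 2** (see [10, Claim 1])**.** *There is a set $G\subset\{-1,1\}^m$ of at least $2^{m/16}$ vectors, any two of which differ in at least $m/4$ coordinates.*

**Lemma 3** (see [1] and [5, Section 3.3])**.** *Let the real numbers $r,s$ satisfy (2). For each integer $k\ge0$, the unit ball of $B^r_{p,\infty}$ is a union of $2^k$ sets of diameter $\lesssim(k+1)^{-(r-s)/d}$ in $B^s_{q,\theta}$.*

The class $W_p^{r,d}$ is bounded in $B^r_{p,\infty}$, and $B^0_{q,1}\subset L_q\subset B^0_{q,\infty}$. Hence Lemma 3 and Property 1 give the upper bounds in Theorems 1(a) and 2.

We also use a periodized Daubechies basis $\{\psi_{j,i}\}$ of class $C^R$, with $R$ sufficiently large [16, Section 1.3]. Level $j\ge0$ has $N_j\asymp2^{jd}$ members, and the constant function belongs to level 0. We normalize by $\|\psi_{j,i}\|_2^2=2^{-jd}$, so that $|D^\nu\psi_{j,i}|\lesssim2^{j|\nu|}$ for $|\nu|\le R$. Each level splits into a bounded number of families with pairwise disjoint supports. For $f=\sum c_{j,i}(f)\psi_{j,i}$,

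$$\|f\|_{B^s_{q,\theta}}\asymp\Big\|\Big(2^{js-jd/q}\,\|(c_{j,i}(f))_i\|_{l_q}\Big)_{j\ge0}\Big\|_{l_\theta}. \tag{4}$$

Multiplication by a $C^R$ function is bounded on $B^s_{q,\theta}$ [15, Section 4.2.2].

### 3.1. *Proof of Theorem* 1

(a) We adapt the bump and truncation argument of [10]. Fix a smooth $\varphi$ supported in $(0,1)^d$, with $0\le\varphi\le1$ and $|\{\varphi=1\}|\ge1-|A|/2$. Divide $X$ into $N^d$ equal cubes, let $\varphi_i$ be the rescaled copy of $\varphi$ in the $i$th cube, and put $A_i=A\cap\{\varphi_i=1\}$. Since $\sum|A_i|\ge|A|/2$, the number $m$ of indices with $|A_i|\ge|A|/(4N^d)$ is at least $|A|N^d/4$. Using only these indices, set

$$f_a=\beta\sum_{i=1}^m a_i\varphi_i,\qquad a\in G,\qquad \beta=cN^{-r},$$

where $c$ is so small that $f_a\in W_\infty^{r,d}$. Any two of these functions differ by $2\beta$ on a subset of $A$ of measure at least $\omega=|A|^2/64$.

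Suppose that $\operatorname{pdim}(\mathcal H)\le n$ and that each $f_a$ has an approximant $h_a\in\mathcal H$ with $\|f_a-h_a\|_Y\le\omega\beta/(8C)$. By (3), $|f_a-h_a|\le\beta/2$ on $A$ outside a set of measure at most $\omega/4$. This remains true after $h_a$ is truncated at $\pm\beta$. The truncated functions are therefore $\omega\beta/2$-separated in $L_1$, and Lemma 1 gives $2^{m/16}\le(120/\omega)^n$. This is false for a suitable $N\asymp n^{1/d}$, so $\rho_n(W_p^{r,d},Y)\gtrsim n^{-r/d}$.

(b) We first find functions $u_k$ such that

$$\|u_k\|_Y\to0,\qquad |u_k|\to\infty\ \text{ in measure}. \tag{5}$$

The exhaustion and randomization used for this come from the weak type theorems of Nikishin [12] and Stein [14].

Let $0<\eta<1$. Since (3) fails for every $A$ and $C$, every set of positive measure contains a set $A'$ of positive measure for which some $g\in L_q$ satisfies

$$|g|>1\ \text{ on }A',\qquad \|g\|_Y\le\eta^3|A'|.$$

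A maximal disjoint family of such sets is countable and covers almost all of $X$. Keep finitely many of them, say $A_i$ with functions $g_i$, of total measure at least $1-\eta$. Put

$$u=\eta^{-2}\sum_i\xi_ig_i,$$

where the $\xi_i$ are independent and uniform on $[-1,1]$. We always have $\|u\|_Y\le\eta$. For $x\in A_i$, conditioning on all variables except $\xi_i$ shows that $|u(x)|\le1/\eta$ with probability at most $\eta$. Some realization therefore satisfies $|\{|u|\le1/\eta\}|\le2\eta$. This proves (5). By approximation in $L_q$, we may take the $u_k$ to be trigonometric polynomials.

Approximating $u_k/(1+u_k^2)$ uniformly, choose trigonometric polynomials $v_k$ with

$$|v_k|\le1,\qquad \Big|u_kv_k-\frac{u_k^2}{1+u_k^2}\Big|\le\frac1k .$$

Since $q<\infty$, (5) gives $u_kv_k\to1$ in $L_q$.

Let $f_1,\dots,f_J$ be trigonometric polynomials forming an $\varepsilon$-net for $F$ in $Y$, and let $|f_j|\le\beta$. The functions

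$$h_j=u_k\,(v_kf_j+2\beta j)$$

form a chain, because the expression in parentheses is nondecreasing in $j$. Moreover, as $k\to\infty$,

$$\|h_j-f_j\|_Y\le c\beta\|u_kv_k-1\|_q+2\beta J\|u_k\|_Y\to0 .$$

Hence $\rho_1(F,Y)\le\varepsilon$ for every $\varepsilon>0$. ■

### 3.2. *Proof of Theorem* 2

Fix a level $L$, put $m=N_L$, and set

$$f_a=\beta\sum_{i=1}^m a_i\psi_{L,i},\qquad a\in G,\qquad\beta=c2^{-Lr}, \tag{6}$$

with $c$ so small that $f_a\in W_\infty^{r,d}$. Write $[g]=m^{-1}\sum_i|c_{L,i}(g)|$. For any Besov space $Y=B^s_{q,\theta}$ there is, by (4), a constant $c_1\ge1$ such that

$$[g]\le c_1\|g\|_1,\qquad [g]\le c_12^{-Ls}\|g\|_Y,\qquad |f_a|\le c_1\beta. \tag{7}$$

For $a\ne a'$ we have $[f_a-f_{a'}]\ge\beta/2$, and so $\|f_a-f_{a'}\|_1\ge\beta/(2c_1)$.

Let $Y$ be regular. Suppose that $\operatorname{pdim}(\mathcal H)\le n$ and that for each $a\in G$ some $h_a\in\mathcal H$ satisfies

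$$\|h_a-f_a\|_Y\le\varepsilon\beta2^{Ls}.$$

When $s>0$, the errors may be much larger in $L_1$ than the $f_a$ themselves, so we cannot yet truncate. We show instead that many of the errors nearly coincide.

If $s>0$, apply Lemma 3 to the embedding $B^s_{1,\infty}\subset B^0_{1,1}\subset L_1$ with $k=\lfloor m/32\rfloor$. The errors fall into at most $2^{m/32}$ sets of $L_1$-diameter

$$\lesssim\varepsilon\beta2^{Ls}m^{-s/d}\lesssim\varepsilon\beta.$$

If $s=0$, one such set suffices, since $Y\subset L_1$. In both cases there are a function $g$ and a subset $G'\subset G$ with at least $2^{m/32}$ members such that

$$\|(h_a-g)-f_a\|_1\lesssim\varepsilon\beta\qquad(a\in G').$$

Fix $\varepsilon$ so small that the left side is at most $\beta/(8c_1)$. Truncate the functions $h_a-g$, $a\in G'$, at $\pm c_1\beta$. The resulting class is $\beta/(4c_1)$-separated in $L_1$ and has pseudo-dimension at most $n$. Lemma 1 gives $2^{m/32}\le(240c_1^2)^n$.

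This fails for a suitable $L$ with $2^{Ld}\asymp n$. Therefore $\rho_n(W_p^{r,d},Y)\ge\varepsilon\beta2^{Ls}\asymp n^{-(r-s)/d}$. ■

### 3.3. *Proof of Theorem* 3: *The Lower Bound*

It suffices to treat $1<t<\infty$. Put $\delta=\Lambda n^{-r/d}$ and use the functions (6) with $m\ge n$, so that $\beta\lesssim\delta$. Suppose that a class of pseudo-dimension at most $n$ contains functions $h_a$, $a\in G$, with

$$\|h_a-f_a\|_t\le\delta,\qquad\|h_a-f_a\|_Y\le\beta2^{Ls}/(8c_1).$$

By (7), $[h_a-h_{a'}]\ge\beta/4$ for $a\ne a'$. Thus the $h_a$ are $\beta/(4c_1)$-separated in $L_1$.

Since $\|h_a\|_t\le c\delta$, truncation at $\pm T$ changes $h_a$ by at most $(c\delta)^tT^{1-t}$ in $L_1$. This is at most $\beta/(16c_1)$ when $T$ is a sufficiently large constant multiple of $\beta(\delta/\beta)^{t/(t-1)}$. Apply Lemma 1 to the truncated functions. As $\delta/\beta\asymp\Lambda(m/n)^{r/d}$, we obtain

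$$m/n\lesssim\log\Lambda+\log(m/n),$$

and hence $m\lesssim n\log\Lambda$. For a suitable $L$ with $2^{Ld}\asymp n\log\Lambda$ this is a contradiction. The constrained width is therefore at least $\beta2^{Ls}/(8c_1)\asymp(n\log\Lambda)^{-(r-s)/d}$. ■

### 3.4. *Proof of Theorem* 3: *The Upper Bounds*

Throughout this subsection $Y$ is singular. We first show that in $Y$ a sum of classes can be approximated by a single class, with pseudo-dimensions and uniform bounds both adding. We then express an accurate net for $W_p^{r,d}$ through sums of classes of small pseudo-dimension.

**Claim 1.** *Let $\lambda_1,\dots,\lambda_\Gamma>0$ have sum one, and let $\varepsilon>0$. There is a measurable partition $A_1,\dots,A_\Gamma$ of $X$ with $|A_i|=\lambda_i$ and $\|1_{A_i}-\lambda_i\|_Y<\varepsilon$ for all $i$.*

**Proof.** We may assume $\Gamma\ge2$. All functions below depend only on $x_1$. Since $B^0_{\infty,\infty}\subset B^s_{q,\theta}$ for $s<0$, and $B^0_{\infty,\theta}\subset B^0_{q,\theta}$, two cases suffice.

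*Case 1: $Y=B^0_{\infty,\theta}$, $\theta>2$.* We use a martingale-like construction with small steps, in the spirit of Kahane [9]. Fix $0<\eta<1$ and start with the constants $w_i^0=\lambda_i$. At step $k\ge1$ take a pair $i<i'$, running through all pairs cyclically. Add

$$v_k=\eta k^{-1/2}\,w_i^{k-1}w_{i'}^{k-1}\cos(2\pi10^kx_1)$$

to the $i$th function and subtract it from the $i'$th, leaving the others unchanged.

The functions $w_i^k$ remain nonnegative with sum one. By induction they have degree at most $2\cdot10^k$, and the frequencies of $v_k$ have absolute values between $0.6\cdot10^k$ and $1.4\cdot10^k$. Hence the $v_k$ are orthogonal, have mean zero, and satisfy

$$\|v_k\|_2^2=\frac{\eta^2}{2k}\,\|w_i^{k-1}w_{i'}^{k-1}\|_2^2 .$$

Boundedness of the $w_i^k$ gives $\sum\|v_k\|_2^2<\infty$, so $w_i^k$ converges in $L_2$ to some $w_i$. The harmonic series diverges along every arithmetic progression. It follows that $w_iw_{i'}=0$ almost everywhere for every pair. Thus the $w_i$ are the indicators of a partition, and $\int w_i=\lambda_i$. Finally, the lacunary location of the frequencies gives

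$$\|w_i-\lambda_i\|_Y\lesssim\eta\,\|(k^{-1/2})_{k\ge1}\|_{l_\theta}\lesssim\eta .$$

*Case 2: $Y=B^0_{q,\theta}$, $q<\theta\le2$.* Let $J$ be a power of two. Divide $[0,1)$ into $J$ equal intervals $I_j$, indexed by $J<j\le2J$. Divide $I_j$ into intervals of length $2^{-j}$, and divide each of these in the proportions $\lambda_1,\dots,\lambda_\Gamma$. Let $A_i$ be the union of the $i$th pieces.

Fix $i$ and put $v_j=(1_{A_i}-\lambda_i)1_{I_j}$. This function has a primitive that vanishes off $I_j$ and is bounded by $2^{-j}$. Therefore

$$\|\Delta_kv_j\|_q\lesssim2^{k-j}J^{-1/q}.$$

Also $|v_j|\le1$, and its total variation is $\lesssim2^j/J$. Hence $\|v_j(\cdot+y)-v_j\|_q\lesssim(|y|2^j/J)^{1/q}$, which gives

$$\|\Delta_kv_j\|_q\lesssim(2^{j-k}/J)^{1/q}\qquad(k>j).$$

Together these yield $\|\Delta_kv_j\|_q\lesssim2^{-|k-j|/q}J^{-1/q}$ for all $k$. By Young's inequality for sequences, $\|1_{A_i}-\lambda_i\|_Y\lesssim J^{1/\theta-1/q}$, which tends to zero as $J\to\infty$. ■

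**Claim 2.** *Let $\mathcal G_1,\dots,\mathcal G_\Gamma$ be finite subsets of $C^R$, the members of $\mathcal G_i$ being bounded by $\beta_i>0$. For each $\varepsilon>0$ there is a class $\mathcal H$ that approximates every member of $\mathcal G_1+\dots+\mathcal G_\Gamma$ within $\varepsilon$ in $Y$ and satisfies*

$$\operatorname{pdim}(\mathcal H)\le\sum_i\operatorname{pdim}(\mathcal G_i),\qquad |h|\le\sum_i\beta_i\quad(h\in\mathcal H).$$

**Proof.** Apply Claim 1 with $\lambda_i$ proportional to $\beta_i$, and replace $\sum g_i$ by

$$h=\sum_i\lambda_i^{-1}g_i1_{A_i}.$$

The uniform bound is immediate, and Property 1 gives the bound on the pseudo-dimension. The error is $\sum\lambda_i^{-1}g_i(1_{A_i}-\lambda_i)$. It can be made arbitrarily small in $Y$, because only finitely many $C^R$ multipliers occur. ■

We shall need the following count. For $0<\alpha<1$,

$$\log\#\{a\in\mathbf Z^N:\|a\|_{l_1}\le K\}\le c_\alpha N^\alpha K^{1-\alpha}. \tag{8}$$

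This is trivial for $K<1$, so let $K$ be a positive integer. With $\mu=\min(N,K)$ and $\mu'=\max(N,K)$, the number of vectors is at most $2^\mu\binom{N+K}{\mu}\le(4e\mu'/\mu)^\mu$. Now use $\log(4ex)\le c_\alpha x^{\min(\alpha,1-\alpha)}$ for $x\ge1$.

The next claim stores about $b$ bits in each unit of pseudo-dimension. Vectors are regarded as functions on $\{1,\dots,N\}$.

**Claim 3.** *Let $0<\alpha<1$, $b\ge1$, and $K,T>0$. There are finite sets $\mathcal B,\mathcal E\subset\mathbf R^N$ such that*

$$\{a\in\mathbf Z^N:\|a\|_{l_1}\le K,\ \|a\|_{l_\infty}\le T\}\subset\mathcal B-\mathcal E.$$

*Both have pseudo-dimension at most $c(1+N^\alpha K^{1-\alpha}/b)$ and entries bounded by $2^{cb}T$, where $c$ depends only on $\alpha$.*

**Proof.** Appending zeros, we may assume that $N$ is a power of two. We use a subdivision of Birman–Solomjak type [1]. Given $a$, start from $\{1,\dots,N\}$ and bisect an interval $I$ of length $\ell$ as long as

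$$\ell>1\quad\text{and}\quad \ell^\alpha\,\|a|_I\|_{l_1}^{1-\alpha}>b.$$

The number of bisected intervals of length $\ell$ is at most

$$\min\big(N/\ell,\ K\ell^{\alpha/(1-\alpha)}b^{-1/(1-\alpha)}\big).$$

Both expressions equal $D=N^\alpha K^{1-\alpha}/b$ at $\ell=N/D$. Summing over dyadic $\ell$, we find that the final partition $\Pi(a)$ has at most $\nu$ intervals, where $\nu\lesssim1+D$ is an integer independent of $a$. These partitions correspond to binary trees with at most $\nu$ leaves, so there are at most $4^\nu$ of them.

For each dyadic interval $I$ of length $\ell>1$, number the vectors $z\in\mathbf Z^I$ satisfying $\ell^\alpha\|z\|_{l_1}^{1-\alpha}\le b$. By (8), their numbers $\iota_I(z)$ do not exceed $2^{c_\alpha b}$. Define $e(a)$ to be the constant $2T\iota_I(a|_I)$ on each $I\in\Pi(a)$ of length greater than one, and zero on the singletons of $\Pi(a)$. Put

$$\mathcal E=\{e(a)\},\qquad\mathcal B=\{a+e(a)\}.$$

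The inclusion and the bound on the entries follow.

Consider those $a$ that have a given partition $\Pi$. The vectors $e(a)$ lie in a space of dimension at most $\nu$. The restrictions of $a+e(a)$ to each $I\in\Pi$ form a chain, by (1) if $I$ has length greater than one and trivially otherwise. By Property 1, both families have pseudo-dimension at most $\nu$. Taking the union over $\Pi$, Property 2 gives the bound $10\nu$. ■

Assume now that $\gamma=r-d/p>0$. Decreasing $p$ if necessary, we may take $p<\infty$. By (4), $W_p^{r,d}$ is contained in

$$\mathcal U=\Big\{f:\sum_i|c_{j,i}(f)|^p\le c_02^{-jp\gamma}\ \text{ for all } j\ge0\Big\}.$$

For an integer $L\ge0$ and $\sigma\in\{0,s\}$, put

$$\delta_j=2^{-L(r-\sigma)-j\sigma-\gamma|j-L|/2},\qquad Q_{L,\sigma}f=\sum_{j,i}\delta_ja_{j,i}\psi_{j,i},$$

where $a_{j,i}$ is $c_{j,i}(f)/\delta_j$ rounded to an integer toward zero.

**Claim 4.** *There are numbers $K_j\to0$ such that $\sum_i|a_{j,i}|\le K_j$ for all $f\in\mathcal U$, and*

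$$N_j^{\alpha_j}K_j^{1-\alpha_j}\lesssim2^{Ld-\tau|j-L|}. \tag{9}$$

*Here $\tau>0$ is a constant, and $\alpha_j$ takes one of two constant values in $(0,1)$. Consequently $Q_{L,\sigma}\mathcal U$ is a finite subset of $C^R$, and $\log\#Q_{L,\sigma}\mathcal U\lesssim2^{Ld}$.*

**Proof.** Since $|a|\le|a|^p$ for integers $a$, we may take

$$K_j=c_02^{-jp\gamma}\delta_j^{-p}=c_0\,2^{Ld-p(\gamma-\sigma)(j-L)+p\gamma|j-L|/2}.$$

Recall that $\sigma\le0$ and $N_j\asymp2^{Ld+(j-L)d}$. For $j\ge L$ we have $K_j\le c_02^{Ld-p\gamma(j-L)/2}$, so (9) holds with a fixed $\alpha_j$ close to 0. For $j<L$, the ratio $N_j/2^{Ld}$ decays geometrically in $L-j$, while $K_j/2^{Ld}$ grows geometrically. So (9) holds with a fixed $\alpha_j$ close to 1.

All $a_{j,i}$ vanish once $K_j<1$. The last assertion follows by summing (8) over the levels. ■

**Proof of (b) for large $n$.** Let $n\ge1$ and $b\ge1$, and choose $L_0,L\ge0$ with $2^{L_0d}\asymp n$ and $2^{Ld}\asymp nb$. For $f\in W_p^{r,d}$ define

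$$f_0=Q_{L_0,0}f,\qquad g=f-f_0,\qquad g^*=Q_{L,s}\,g.$$

By Claim 4, $f_0$ takes at most $2^{cn}$ values. Because rounding is toward zero, $g\in\mathcal U$, and the coefficients of both $g$ and $g^*$ at level $j$ are bounded by

$$\beta_j=2^{-L_0r-\gamma|j-L_0|/2}.$$

From now on, $\delta_j$ and $K_j$ refer to $Q_{L,s}$. Bounded overlap of the supports and (4) give

$$\|g\|_\infty+\|g^*\|_\infty\lesssim\sum_j\beta_j\lesssim n^{-r/d},\qquad \|g-g^*\|_Y\lesssim\sum_j2^{js}\delta_j\lesssim(nb)^{-(r-s)/d}. \tag{10}$$

Put $n_j=n2^{-\tau|j-L|}$, so that the right side of (9) is $\asymp bn_j$. We decompose $g^*$ by levels.

If $n_j\ge1$, split level $j$ into its boundedly many disjointly supported families. Apply Claim 3 to the integer coefficients in each family, with $T=\beta_j/\delta_j$. Since the supports are disjoint, the map $z\mapsto\delta_j\sum z_i\psi_{j,i}$ does not increase pseudo-dimension, by Property 1. Thus the contribution of each family lies in the sum of two finite subsets of $C^R$, each of pseudo-dimension $\lesssim n_j$ and with uniform bound $\lesssim2^{cb}\beta_j$.

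The remaining levels satisfy $\sum_{n_j<1}n_j\lesssim1$. By (8) and (9), their total contribution takes at most $2^{cb}$ values, all bounded by $cn^{-r/d}$. Using (1) with $u\equiv1$, we place these values in the sum of a chain and a finite set of constants. Both classes have pseudo-dimension at most one and uniform bound $\lesssim2^{cb}n^{-r/d}$.

Altogether, the functions $g^*$ lie in a finite sum of finite subsets of $C^R$. The pseudo-dimensions add up to $\lesssim n$, and the uniform bounds add up to $\lesssim2^{cb}n^{-r/d}$. Let $\mathcal H'$ be the class given by Claim 2 with $\varepsilon=(nb)^{-(r-s)/d}$, and put

$$\mathcal H=\bigcup_{f_0}(f_0+\mathcal H').$$

Property 2 gives $\operatorname{pdim}(\mathcal H)\le c_2n$. By (10), every $f\in W_p^{r,d}$ has an approximant $h\in\mathcal H$ with

$$\|f-h\|_\infty\le2^{c_3b}n^{-r/d},\qquad\|f-h\|_Y\lesssim(nb)^{-(r-s)/d}.$$

For $n\ge c_2$, apply this construction with $\lfloor n/c_2\rfloor$ in place of $n$ and with $b=(\log\Lambda)/(2c_3)$. If $\Lambda_0$ is large enough, then $b\ge1$ and the uniform error is at most $\Lambda n^{-r/d}$. This proves the required upper bound for all $t$.

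For $t=1$, let $g_1,\dots,g_J$ be the possible values of $g^*$. Apply Claim 1 with $\lambda_i=1/J$, and use instead

$$\mathcal H'=\{Jg_i1_{A_i}:1\le i\le J\}.$$

These functions live on disjoint sets. A pair $(x,y)$ can therefore separate at most one of them from all the others, and $\operatorname{pdim}(\mathcal H')\le1$. They approximate the $g_i$ arbitrarily well in $Y$, and

$$\|Jg_i1_{A_i}\|_1\le\|g_i\|_\infty\lesssim n^{-r/d}.$$

Hence $\mathcal H$ has pseudo-dimension at most $c_2n$, after enlarging $c_2$, and its $L_1$ error is $\lesssim n^{-r/d}$. Both bounds are independent of $b$. Replacing $n$ by $\lfloor n/c_2\rfloor$ and letting $b\to\infty$ shows that the width is zero for $n\ge c_2$.

**Proof of (a), and of (b) for $n<c_2$.** Claim 1 with $\lambda_1=\lambda_2=1/2$ gives functions $u=1_{A_1}-1_{A_2}$ with $|u|\equiv1$ and $\|u\|_Y$ arbitrarily small.

Under (2), the partial wavelet sums converge in $Y$ uniformly on $W_p^{r,d}$. This class therefore has arbitrarily fine finite nets of bounded functions. Applying (1) to these nets proves (a).

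If $r>d/p$, use Lemma 3 to choose a net inside $W_p^{r,d}$ with $J\le\Lambda^{1/2}$ members and accuracy $\lesssim(\log\Lambda)^{-(r-s)/d}$. The chain (1) attains the same order of accuracy, with uniform error $\lesssim\Lambda^{1/2}$. For $n<c_2$ and $\Lambda_0$ large, this error is at most $\Lambda n^{-r/d}$.

Finally, for $t=1$ and $n<c_2$, use the construction with disjoint sets, taking $f_0=0$ and $g^*=Q_{L,s}f$. Here $\|g^*\|_\infty\lesssim\sum_j2^{-j\gamma}\lesssim1$. The resulting class has pseudo-dimension at most one and $L_1$ error $\lesssim1$, while its error in $Y$ can be made arbitrarily small. This completes the proof of Theorem 3. ■
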